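# A Short Proof of the Worst-case $O(1/n^2)$ Ergodic Rate of ADMM with One Smooth Block and Decreasing Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the alternating direction method of multipliers (ADMM) for minimizing $f(x)+g(Ax)$, where $f$ and $g$ are closed, proper and convex, $\nabla g$ is Lipschitz continuous, $A$ has full column rank and a minimizer exists. Tian and Yuan proved that if the penalty parameter is reduced every $\kappa$ iterations by a rule of Chambolle–Pock type, then the primal-dual gap of a weighted average of the iterates, restricted to a bounded set, is $O(\kappa/n^2)$. We give a short, self-contained proof of this theorem. The multiplier update is read as an equality between two vectors. The $x$-subproblem bounds the squared norm of one from above, the $y$-subproblem bounds the squared norm of the other from below, and the result telescopes. The proof covers every $\kappa$, every starting point and every positive semi-definite proximal matrix, and it gives an explicit constant independent of $\kappa$. The same inequality yields the rate of the multipliers and the convergence of the iterates.

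**Keywords.** Convex programming, Alternating direction method of multipliers, Ergodic convergence rate, Acceleration, Three-point inequality

## 1 Introduction

A basic model in imaging and statistical learning is

$$\min_{x\in\mathcal X}\ F(x):=f(x)+g(Ax), \tag{1.1}$$

where $\mathcal X\subset\mathbb R^d$ is closed and convex, $f$ and $g$ are closed, proper and convex, and $A\in\mathbb R^{m\times d}$. The alternating direction method of multipliers (ADMM) of [9, 10] introduces the constraint $y=Ax$ and treats $f$ and $g$ in separate subproblems. For a constant penalty parameter, its worst-case $O(1/n)$ ergodic rate was established in [11, 13].

Faster rates are available when the parameters vary and the model has more structure. Chambolle and Pock [5, 6] obtained an $O(1/n^2)$ rate for their primal-dual algorithm under strong convexity, and Xu [16] did so for a linearized ADMM with one strongly convex block. Tian and Yuan [15] assumed instead that $\nabla g$ is Lipschitz continuous. They kept the ADMM iteration and reduced its penalty parameter every $\kappa$ iterations. Their main result, [15, Theorem 4.1], bounds the partial primal-dual gap of a weighted average of the iterates by $c\kappa/n^2$.

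The proof in [15] follows the analysis of the primal-dual algorithm. It eliminates $y_n$ in favor of the previous multiplier $\lambda_{n-1}$, and then propagates a five-term potential with an indefinite cross term. The growth of the weights is taken from an asymptotic result of [5], and the boundedness of the iterates comes from a separate variational-inequality argument.

There have been several efforts to simplify analyses of this kind. Zhang, Xia and Li [17] derive $O(1/n^2)$ ergodic rates from a prediction-correction framework, in which three conditions on iteration-dependent matrices are checked for each method. Lu and Yang [12] give a very short proof of the $O(1/n)$ rate for a constant penalty, by identifying ADMM with a proximal point method in a fixed degenerate metric.

In this paper, we prove the theorem of [15] directly from the multiplier update. With $t_n=1/\sigma_n$ the reciprocal of the penalty parameter, this update says that for any $(x,\lambda)$,

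$$A(x_{n+1}-x)+t_n(\lambda_n-\lambda)=(y_{n+1}-Ax)+t_n(\lambda_{n+1}-\lambda). \tag{1.2}$$

We take the squared norm of both sides. The $x$-subproblem bounds the left one from above and the $y$-subproblem bounds the right one from below. Each bound contains one half of the primal-dual gap, and their combination telescopes. No earlier iterate, block matrix, Young inequality or asymptotic estimate is needed. The rate and the potential are those of [15]; our contribution is the shorter derivation and an explicit constant.

The paper is organized as follows. Section 2 states the assumptions, the algorithm and two textbook inequalities. Section 3 proves two lemmas, from which Section 4 deduces the rate. Section 5 shows that the iterates converge, and is not needed for the rate. Section 6 compares the argument with earlier ones, and Section 7 concludes.

## 2 The Faster ADMM

Fix a symmetric positive semi-definite matrix $Q\in\mathbb R^{d\times d}$ and write $\|x\|_Q^2=x^TQx$. The following is assumed throughout.

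**Assumption.** The function $f:\mathcal X\to(-\infty,\infty]$ is closed, proper and convex. The function $g:\mathbb R^m\to\mathbb R$ is convex and $\nabla g$ is Lipschitz continuous with constant $1/\gamma$, where $\gamma>0$. The matrix $M:=A^TA+Q$ is positive definite, and (1.1) has a solution.

The condition on $M$ holds for every $Q$ when $A$ has full column rank, which is the setting of [15]. It ensures that the $x$-subproblem below has a unique solution.

**Algorithm 1** (Tian and Yuan [15]). Choose an integer $\kappa\ge1$, a number $\sigma_0>0$ and $(x_0,y_0,\lambda_0)\in\mathcal X\times\mathbb R^m\times\mathbb R^m$. For $n\ge0$, compute

$$\begin{cases}
x_{n+1}=\operatorname*{argmin}\limits_{x\in\mathcal X}\Big\{f(x)+\dfrac{\sigma_n}{2}\Big\|Ax-y_n+\dfrac{\lambda_n}{\sigma_n}\Big\|^2+\dfrac{\sigma_n}{2}\|x-x_n\|_Q^2\Big\},\\[2mm]
y_{n+1}=\operatorname*{argmin}\limits_{y\in\mathbb R^m}\Big\{g(y)+\dfrac{\sigma_n}{2}\Big\|Ax_{n+1}-y+\dfrac{\lambda_n}{\sigma_n}\Big\|^2\Big\},\\[2mm]
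\lambda_{n+1}=\lambda_n+\sigma_n(Ax_{n+1}-y_{n+1}),
\end{cases} \tag{2.1}$$

where

$$\sigma_n=\tilde\sigma_{\lfloor n/\kappa\rfloor},\qquad \tilde\sigma_0=\sigma_0,\qquad \tilde\sigma_{s+1}=\frac{\tilde\sigma_s}{\sqrt{1+\gamma\tilde\sigma_s}}. \tag{2.2}$$

Set $t_n=1/\sigma_n$ and $\tilde t_s=1/\tilde\sigma_s$. The rule (2.2) becomes $\tilde t_{s+1}^2=\tilde t_s^2+\gamma\tilde t_s$, so that

$$t_n^2\le t_{n+1}^2\le t_n^2+\gamma t_n. \tag{2.3}$$

Let $g^*$ be the Fenchel conjugate of $g$, and define

$$\mathcal L(x,\lambda):=f(x)+\langle Ax,\lambda\rangle-g^*(\lambda).$$

As in [5, 15], accuracy is measured by the partial primal-dual gap

$$\mathcal G_{\mathcal B_1\times\mathcal B_2}(\hat x,\hat\lambda):=\sup_{(x,\lambda)\in\mathcal B_1\times\mathcal B_2}\big\{\mathcal L(\hat x,\lambda)-\mathcal L(x,\hat\lambda)\big\}.$$

We use one standard inequality for each subproblem, and include the proofs for completeness.

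The first is the three-point inequality (cf. [7]). If $\phi$ is proper, $\phi-\|\cdot\|_M^2$ is convex and $z$ minimizes $\phi$ over $\mathcal X$, then

$$\phi(z)+\|z-x\|_M^2\le\phi(x),\qquad\forall\,x\in\mathcal X. \tag{2.4}$$

Indeed, for $0<\epsilon<1$ we have

$$\phi(z)\le\phi\big((1-\epsilon)z+\epsilon x\big)\le(1-\epsilon)\phi(z)+\epsilon\phi(x)-\epsilon(1-\epsilon)\|z-x\|_M^2.$$

Subtract $\phi(z)$, divide by $\epsilon$ and let $\epsilon\to0$.

The second is the strong convexity of $g^*$ (cf. [2, Theorem 18.15]). If $\mu=\nabla g(y)$, then $g^*(\mu)=\langle y,\mu\rangle-g(y)$ is finite and

$$\langle y,\mu-\lambda\rangle\ge g^*(\mu)-g^*(\lambda)+\frac\gamma2\|\mu-\lambda\|^2,\qquad\forall\,\lambda\in\mathbb R^m. \tag{2.5}$$

Indeed, take $v=y+\gamma(\lambda-\mu)$ in $g^*(\lambda)\ge\langle v,\lambda\rangle-g(v)$, and use $g(v)\le g(y)+\langle\mu,v-y\rangle+\frac1{2\gamma}\|v-y\|^2$.

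## 3 A One-step Inequality

Define the nonnegative quantities

$$D_n(x):=\|Ax-y_n\|^2+\|x-x_n\|_Q^2,\qquad E_n(x,\lambda):=D_n(x)+t_n^2\|\lambda_n-\lambda\|^2.$$

The following lemma is the core of the proof.

**Lemma 3.1.** *Let $\{(x_n,y_n,\lambda_n)\}$ be generated by Algorithm 1. For all $n\ge0$, $x\in\operatorname{dom}f$ and $\lambda\in\operatorname{dom}g^*$, we have*

$$E_{n+1}(x,\lambda)+2t_n\big[\mathcal L(x_{n+1},\lambda)-\mathcal L(x,\lambda_{n+1})\big]+D_n(x_{n+1})\le E_n(x,\lambda). \tag{3.1}$$

*Proof.* Put $a=A(x_{n+1}-x)$ and $b=y_{n+1}-Ax$. By the multiplier update (1.2),

$$W:=\|a+t_n(\lambda_n-\lambda)\|^2=\|b+t_n(\lambda_{n+1}-\lambda)\|^2.$$

The $x$-subproblem minimizes $\phi(z)=2t_n[f(z)+\langle Az,\lambda_n\rangle]+D_n(z)$, which equals $2t_n\mathcal L(z,\lambda)+2t_n\langle Az,\lambda_n-\lambda\rangle+D_n(z)$ up to a constant. Hence (2.4) reads

$$2t_n\big[\mathcal L(x_{n+1},\lambda)-\mathcal L(x,\lambda)\big]+2t_n\langle a,\lambda_n-\lambda\rangle+D_n(x_{n+1})+\|a\|^2+\|x_{n+1}-x\|_Q^2\le D_n(x).$$

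Adding $t_n^2\|\lambda_n-\lambda\|^2$ to both sides completes the first expression for $W$:

$$W+\|x_{n+1}-x\|_Q^2\le E_n(x,\lambda)-2t_n\big[\mathcal L(x_{n+1},\lambda)-\mathcal L(x,\lambda)\big]-D_n(x_{n+1}). \tag{3.2}$$

The optimality condition of the $y$-subproblem is $\nabla g(y_{n+1})=\lambda_{n+1}$. Hence (2.5) gives

$$\langle b,\lambda_{n+1}-\lambda\rangle\ge\mathcal L(x,\lambda)-\mathcal L(x,\lambda_{n+1})+\frac\gamma2\|\lambda_{n+1}-\lambda\|^2.$$

Expanding the second expression for $W$ and using $t_n^2+\gamma t_n\ge t_{n+1}^2$, we get

$$W+\|x_{n+1}-x\|_Q^2\ge E_{n+1}(x,\lambda)+2t_n\big[\mathcal L(x,\lambda)-\mathcal L(x,\lambda_{n+1})\big]. \tag{3.3}$$

Combining (3.2) and (3.3) proves (3.1). □

It remains to see that the weights $t_n$ grow linearly. The induction is of the kind used for accelerated gradient methods, e.g., in [3].

**Lemma 3.2.** *Let $\rho:=\max\{\sigma_0,3/\gamma\}$. Then $t_n\ge\dfrac{n+1}{\rho\kappa}$ for all $n\ge0$.*

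*Proof.* We show that $\rho\tilde t_s\ge s+1$. This holds for $s=0$, and if it holds for $s$, then

$$(\rho\tilde t_{s+1})^2=(\rho\tilde t_s)^2+\gamma\rho\,(\rho\tilde t_s)\ge(s+1)^2+3(s+1)\ge(s+2)^2.$$

Therefore $\rho t_n\ge\lfloor n/\kappa\rfloor+1\ge(n+1)/\kappa$. □

## 4 Worst-case $O(1/n^2)$ Convergence Rate

We can now prove [15, Theorem 4.1].

**Theorem 4.1** (Ergodic rate)**.** *Under the Assumption, let $\{(x_n,y_n,\lambda_n)\}$ be generated by Algorithm 1, and let*

$$T_n=\sum_{i=0}^n\frac{\sigma_0}{\sigma_i},\qquad\tilde x_n=\frac1{T_n}\sum_{i=0}^n\frac{\sigma_0}{\sigma_i}x_{i+1},\qquad\tilde\lambda_n=\frac1{T_n}\sum_{i=0}^n\frac{\sigma_0}{\sigma_i}\lambda_{i+1}.$$

*Then, for every nonempty bounded set $\mathcal B_1\times\mathcal B_2\subset\mathcal X\times\mathbb R^m$ and every $n\ge0$,*

$$\mathcal G_{\mathcal B_1\times\mathcal B_2}(\tilde x_n,\tilde\lambda_n)\le\frac{c\,\kappa}{(n+1)(n+2)}, \tag{4.1}$$

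*where*

$$c=\max\Big\{\sigma_0,\frac3\gamma\Big\}\sup_{(x,\lambda)\in\mathcal B_1\times\mathcal B_2}\Big\{\|Ax-y_0\|^2+\|x-x_0\|_Q^2+\frac{\|\lambda-\lambda_0\|^2}{\sigma_0^2}\Big\}<\infty.$$

*In particular, the gap is at most $c\kappa/n^2$ for $n\ge1$.*

*Proof.* Let $x\in\operatorname{dom}f$ and $\lambda\in\operatorname{dom}g^*$. Summing (3.1) and dropping nonnegative terms gives

$$2\sum_{i=0}^n t_i\big[\mathcal L(x_{i+1},\lambda)-\mathcal L(x,\lambda_{i+1})\big]\le E_0(x,\lambda).$$

The bracket is convex in $(x_{i+1},\lambda_{i+1})$, and the averaging weights are proportional to $t_i$. By Jensen's inequality and Lemma 3.2,

$$\mathcal L(\tilde x_n,\lambda)-\mathcal L(x,\tilde\lambda_n)\le\frac{E_0(x,\lambda)}{2\sum_{i=0}^n t_i}\le\frac{\rho\kappa\,E_0(x,\lambda)}{(n+1)(n+2)}. \tag{4.2}$$

For all other $(x,\lambda)\in\mathcal X\times\mathbb R^m$, the left side is $-\infty$. Taking the supremum over $\mathcal B_1\times\mathcal B_2$ proves (4.1). □

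This completes the proof of the main theorem. In [15], the bounded set is required to contain the sequence $\{(\tilde x_n,\tilde\lambda_n)\}$. We did not use this requirement, but the next theorem shows that such sets exist. It also recovers [15, Theorem 4.2].

Let $x^*$ solve (1.1) and put $\lambda^*=\nabla g(Ax^*)$. The definition of $g^*$ and the first-order optimality condition for (1.1) give, respectively, the two inequalities

$$\mathcal L(x^*,\lambda)\le F(x^*)=\mathcal L(x^*,\lambda^*)\le\mathcal L(x,\lambda^*),\qquad\forall\,(x,\lambda)\in\mathcal X\times\mathbb R^m. \tag{4.3}$$

**Theorem 4.2** (Boundedness and rate of the multipliers)**.** *Under the Assumption, the sequence $E_n^*:=E_n(x^*,\lambda^*)$ is non-increasing, and for all $n\ge0$,*

$$\|\lambda_n-\lambda^*\|^2\le\sigma_n^2E_0^*\le\frac{\rho^2\kappa^2E_0^*}{(n+1)^2},\qquad\|x_{n+1}-x^*\|_M^2\le4E_0^*.$$

*In particular, $\{(x_n,\lambda_n)\}$ and $\{(\tilde x_n,\tilde\lambda_n)\}$ are bounded.*

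*Proof.* By (4.3), the bracket in (3.1) is nonnegative at $(x^*,\lambda^*)$. Thus $E_{n+1}^*+D_n(x_{n+1})\le E_n^*\le E_0^*$. The first estimate follows from $t_n^2\|\lambda_n-\lambda^*\|^2\le E_n^*$ and Lemma 3.2. The second follows from the triangle inequality $\|x_{n+1}-x^*\|_M\le\sqrt{D_n(x_{n+1})}+\sqrt{D_n(x^*)}$. □

**Remark 4.1.** Taking $x=x^*$ and $\lambda=\nabla g(A\tilde x_n)$ in (4.2) gives

$$0\le F(\tilde x_n)-F(x^*)\le\frac{\rho\kappa\,E_0\big(x^*,\nabla g(A\tilde x_n)\big)}{(n+1)(n+2)}.$$

By Theorem 4.2, the objective error of $\tilde x_n$ is therefore also $O(\kappa/n^2)$.

## 5 Convergence

The convergence theorem [15, Theorem 3.2] also follows from Lemma 3.1. The uniqueness of the cluster point is obtained by Opial's argument [14].

**Theorem 5.1.** *Under the Assumption, the sequence $\{(x_n,y_n,\lambda_n)\}$ generated by Algorithm 1 converges to $(\bar x,A\bar x,\nabla g(A\bar x))$ for some solution $\bar x$ of (1.1). Moreover, $f(x_n)+g(y_n)\to F(\bar x)$.*

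*Proof.* Sum (3.1) at $(x^*,\lambda^*)$, and use (4.3) and $t_n\ge t_0$. This gives

$$D_n(x_{n+1})\to0,\qquad\mathcal L(x_n,\lambda^*)\to F(x^*). \tag{5.1}$$

For $n\ge1$, the monotonicity of $\nabla g$ yields

$$\langle Ax_{n+1}-y_{n+1},\,y_{n+1}-y_n\rangle=t_n\langle\nabla g(y_{n+1})-\nabla g(y_n),\,y_{n+1}-y_n\rangle\ge0.$$

Hence $\|Ax_{n+1}-y_{n+1}\|^2\le\|Ax_{n+1}-y_n\|^2\le D_n(x_{n+1})\to0$.

By Theorem 4.2, $\lambda_n\to\lambda^*$ and $\{x_n\}$ is bounded. Let $\bar x$ be any cluster point of $\{x_n\}$. Along the corresponding subsequence $y_n\to A\bar x$, so $\nabla g(A\bar x)=\lambda^*$. Since $f$ is closed, (5.1) gives $F(\bar x)=\mathcal L(\bar x,\lambda^*)\le F(x^*)$. Thus $\bar x$ is a solution, and Theorem 4.2 applied to it shows that $E_n(\bar x,\lambda^*)$ converges.

If $\hat x$ is another cluster point, it follows that

$$D_n(\bar x)-D_n(\hat x)=E_n(\bar x,\lambda^*)-E_n(\hat x,\lambda^*)$$

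converges. Along the two subsequences, its limits are $-\|\bar x-\hat x\|_M^2$ and $\|\bar x-\hat x\|_M^2$. So $\hat x=\bar x$, and therefore $x_n\to\bar x$ and $y_n\to A\bar x$.

Finally, $\mathcal L(x_n,\lambda^*)\to F(x^*)=\mathcal L(\bar x,\lambda^*)$ implies $f(x_n)\to f(\bar x)$, and $g(y_n)\to g(A\bar x)$ by continuity. □

## 6 Connection with Earlier Proofs

### 6.1 The Proof of Tian and Yuan

The potential used for the rate in [15] is, with $\theta_n=\sigma_n/\sigma_{n-1}$,

$$\begin{aligned}S_n(x,\lambda)={}&\frac{\sigma_n}2\|A(x-x_n)\|^2+\frac{\sigma_n}2\|x-x_n\|_Q^2+\frac1{2\sigma_n}\|\lambda-\lambda_n\|^2\\&+\frac{\theta_n^2}{2\sigma_n}\|\lambda_n-\lambda_{n-1}\|^2+\theta_n\langle A(x-x_n),\lambda_n-\lambda_{n-1}\rangle.\end{aligned}$$

Substituting $\lambda_n-\lambda_{n-1}=\sigma_{n-1}(Ax_n-y_n)$ shows that $S_n=\frac{\sigma_n}2E_n$ for $n\ge1$. Also, $E_n^*$ is the quantity in the contraction estimate [15, Theorem 3.1]. Thus the two potentials analyzed separately in [15] are the same, and (3.1) without the term $D_n(x_{n+1})$ is their Lemma 4.2.

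Lemma 3.1 takes the place of Lemmas 3.1, 4.1 and 4.2 and Theorem 3.1 of [15], and Lemma 3.2 takes the place of the asymptotic estimate imported from [5]. Since no earlier iterate appears in our proof, no convention for $\lambda_{-1}$ or $\sigma_{-1}$ is needed at the first step.

### 6.2 Other Analyses of ADMM

For a constant penalty, one-step inequalities of this type go back to [11]. The term $\|Ax-y_n\|^2$ with an arbitrary comparison point $x$ appears in [1, Lemma 10], and the residual $D_n(x_{n+1})$ appears in the proof of [4, Theorem 7]. These proofs convert several inner products into differences of squares and then collect the cancellations. Here the terms fall into the two expansions of the single square $W$.

The vector $Ax_{n+1}+t_n\lambda_n=y_{n+1}+t_n\lambda_{n+1}$ underlying (1.2) is, up to scaling, the Douglas–Rachford variable of ADMM [8]. The degenerate metric of [12] measures distance in a variable of this kind. That metric has an off-diagonal block, whose weight relative to the diagonal blocks depends on the penalty, and the proof in [12] keeps the metric fixed.

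In our argument, the Douglas–Rachford distance is only the intermediate quantity between (3.2) and (3.3). Its cross terms are absorbed into the gap within the same iteration, and what passes to the next iteration is the sum of squares $E_{n+1}$. This is why a change of penalty costs only the scalar inequality (2.3), in place of the matrix conditions of [17].

## 7 Conclusions

When $\nabla g$ is Lipschitz continuous and the penalty follows (2.2), the $O(\kappa/n^2)$ bound on the partial primal-dual gap of the averaged ADMM iterates follows from squaring the multiplier update, applying one standard inequality to each subproblem, and summing. The proof also explains the penalty rule. The smoothness of $g$ raises the coefficient of the multiplier error from $t_n^2$ to $t_n^2+\gamma t_n$, and (2.2) takes this value as $t_{n+1}^2$ whenever the penalty is updated.
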